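# On the Non-Universality of Hamiltonian Normalizing Flows

Claude

*Autonomous unpublished manuscript*

## Abstract

Draxler et al. (2024) bound the loss of all volume-preserving normalizing flows from below, and propose to remove this bias by learning a radial latent distribution. We show that Hamiltonian flows, one of the architectures they list, have a second bias that the bound misses and the fix leaves in place. It appears already on Gaussian targets and can grow linearly with the dimension $D$. In Fisher divergence, it follows from a sharp uncertainty relation that holds for all nonlinear symplectic maps. If the frequencies of a Gaussian target lie within a factor of two, we compute the optimal error exactly: no Hamiltonian flow with an isotropic Gaussian latent beats the best linear one. The factor two cannot be increased. In KL divergence, the best $L$-Lipschitz Hamiltonian flow loses between $D/(5100L^4)$ and $CDL^{-c}$ nats on a Gaussian that a linear volume-preserving flow fits exactly.

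## 1. Introduction

Generative models for physical systems often borrow their structure from mechanics. Neural Hamiltonian Flows pad the data with momenta and transport the joint distribution along learned Hamiltonian dynamics (Toth et al., 2020; Souveton et al., 2024). Such maps are easy to invert, and their Jacobian determinant is one.

Draxler et al. (2024) identified what a constant determinant costs. The flow can only rearrange density values, so its KL divergence is at least that of the best rearrangement (their Theorem 4.1). We call this the *rearrangement bound*. They also propose to remove this loss by learning the radial profile of the latent distribution. Their bound treats Hamiltonian flows like any other volume-preserving flow, and it is zero for every Gaussian target. We ask how far it can be raised for this architecture.

First, we consider the Fisher divergence, which measures errors in the score. All orbits of a radial latent distribution are closed, and a symplectic map passes this property on to the model. Expanding the orbits in Fourier series gives a lower bound without any assumption on depth or conditioning. On an explicit range of Gaussian targets, it gives the exact optimum.

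Second, we consider the KL divergence used in training. Here ill-conditioned flows can hide their errors on a small set. We show that well-conditioned flows cannot, and that they lose a fixed number of nats per dimension.

Our contributions are:

- We prove an uncertainty relation for the Fisher information of Hamiltonian flows, and construct flows showing that it is sharp (Section 4.1).
- We show that Hamiltonian flows are not universal in Fisher divergence, even among Gaussians and with any radial latent (Section 4.2).
- We characterize when the best Hamiltonian flow for a Gaussian is linear (Section 4.3).
- We bound the KL bias of $L$-Lipschitz Hamiltonian flows from both sides, linearly in $D$ and polynomially in $1/L$. The lower bound extends to non-Gaussian targets and to radial latents (Section 5).

## 2. Related Work

**Table 1.** Lower bounds that apply to symplectic maps.

| | Draxler et al., Thm. 4.1 | Updike et al. | Sackel et al., Thm. 1.6 | Our Sec. 4 | Our Sec. 5 |
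|---|:-:|:-:|:-:|:-:|:-:|
| Goes beyond volume | ✗ | ✓ | ✓ | ✓ | ✓ |
| Nonlinear maps | ✓ | ✗ | ✓ | ✓ | ✓ |
| Arbitrary dimension | ✓ | ✓ | ✗ | ✓ | ✓ |
| No Lipschitz bound | ✓ | ✓ | ✗ | ✓ | ✗ |

Symplectic maps are more rigid than volume-preserving ones (Gromov, 1985). This rigidity disappears once sets of small measure are ignored (Katok, 1973). In particular, Kazandjian et al. (2025, Theorem 3) show that Hamiltonian diffeomorphisms approximate every rearrangement of a density in $L^r$ for $1\le r<\infty$. Our results show that the rigidity returns when scores have to converge.

In plasma physics, the counterpart of the rearrangement bound is due to Gardner (1963). Qin et al. (2025) ask how much the symplectic constraint raises it, and Updike et al. (2025) answer this for linear maps. Uncertainty relations for covariance matrices are likewise invariant under linear symplectic maps (de Gosson & Luef, 2009). For nonlinear maps, Sackel et al. (2024) show that an $L$-Lipschitz symplectic embedding of a four-dimensional ball leaves volume at least $c/L^2$ outside a thinner cylinder. This is the closest quantitative result, but it gives no loss that grows with the dimension. Bounds for general bi-Lipschitz flows (Verine et al., 2021) cannot detect our main example, which a 2-bi-Lipschitz linear map fits exactly.

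Several of our tools are classical. Writing the action of a loop in Fourier coefficients is standard in symplectic geometry (Hofer & Zehnder, 1994), as are the action-angle decompositions behind Proposition 4.2 (Traynor, 1995). Bounding a loss by the improvement from one more layer follows Draxler et al. (2024), and the first variation we use for this appears in Liu & Wang (2016). Our KL upper bound is a quantitative version of the cube permutations of Katok (1973) and Kazandjian et al. (2025).

## 3. Background

**Hamiltonian Flows** act on $\mathbb R^D$ with $D=2n$. We write $x=(x_1,\dots,x_n)$, where the *mode* $x_j=(q_j,v_j)$ holds a position and a momentum, and identify $x_j$ with $q_j+iv_j\in\mathbb C$. Let $J$ map each $(q_j,v_j)$ to $(v_j,-q_j)$, so that $J$ is multiplication by $-i$. A Hamiltonian flow consists of a latent density $\rho$ and a smooth *symplectic* diffeomorphism $f=f_\theta$:

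$$p_\theta(x)=\rho(f(x)),\qquad f'(x)\,J\,f'(x)^T=J. \tag{1}$$

Appendix A lists architectures of this form. The generator $g=f^{-1}$ is also symplectic, and both maps preserve volume. Since $(f')^{-1}=Jf'^TJ^{-1}$, an $L$-Lipschitz $f$ is automatically $L$-bi-Lipschitz, with $L\ge1$.

**Latent Distributions** are of two kinds. The *Gaussian latent* is $\mathcal N(0,\lambda^{-1}I)$. Learning $\lambda>0$ is equivalent to the global volume change allowed by Draxler et al. (2024). A *radial latent* is any positive $C^1$ density that depends only on $|z|$. This is their proposed fix.

We write $H[p]$ for the entropy and $N(p)=e^{2H[p]/D}/(2\pi e)$ for the entropy power. Volume preservation gives $N(p_\theta)=N(\rho)$.

**Gaussian Targets** $p=\mathcal N(0,\Sigma)$ have a normal form (Williamson, 1936). After a linear symplectic change of coordinates,

$$p(x)\propto\exp\Big(-\tfrac12\sum_j\omega_j|x_j|^2\Big). \tag{2}$$

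We call $\omega_1,\dots,\omega_n>0$ the *frequencies*. Their geometric mean is $\bar\omega=1/N(p)$, and their ratio is $\kappa=\omega_{\max}/\omega_{\min}$. Gaussian data with principal variances $\sigma_j^2$, padded with standard normal momenta, has $\omega_j=1/\sigma_j$.

Our running example $p_D$, for $D$ divisible by four, has half of the data variances equal to $1$ and half equal to $1/4$. Its frequencies are $1$ and $2$, and $N(p_D)=1/\sqrt2$.

**Divergences.** Besides the training loss $\mathrm{KL}(p\|p_\theta)$, we use for Gaussian targets the Fisher divergence

$$\mathcal F(p_\theta\|p)=\mathbb E_{x\sim p_\theta}\big|\Sigma^{1/2}\big(\nabla\log p_\theta(x)-\nabla\log p(x)\big)\big|^2 .$$

Divergences of this type are minimized in score-based variational inference (Cai et al., 2024). The weight $\Sigma^{1/2}$ makes $\mathcal F$ invariant under linear changes of coordinates, so we may assume the form (2) when studying it.

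## 4. Non-Universality in Fisher Divergence

In this section, $f$ is an arbitrary symplectic diffeomorphism.

### 4.1. An Uncertainty Relation

The generator maps each latent circle $\alpha\mapsto e^{i\alpha}z$ to a closed loop. The score of the model is proportional to the velocity of this loop, turned by $J$. Symplecticity fixes the average area that the loops enclose in each mode, and a loop cannot enclose area without moving. So the score cannot be small in any mode.

To state this, define the second moment and the Fisher information of mode $j$:

$$s_j=\tfrac12\mathbb E_{p_\theta}|x_j|^2,\qquad F_j=\tfrac12\mathbb E_{p_\theta}|\nabla_{x_j}\log p_\theta|^2 .$$

**Theorem 4.1.** *For every Hamiltonian flow with a radial latent and every mode $j$,*

$$F_j\ \ge\ \tfrac1D\,\mathbb E_\rho|\nabla\log\rho|^2. \tag{3}$$

*With the Gaussian latent, this says $F_j\ge\lambda$, and in addition*

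$$F_j+k(k+1)\lambda^2s_j\ \ge\ (2k+1)\lambda\qquad\text{for all }k=1,2,\dots \tag{4}$$

The proof is in Appendix B.2. The right side of (3) is the value of $F_j$ for $f=\mathrm{id}$. Thus no symplectic map lowers the Fisher information of any mode of a radial density. A volume-preserving map can make $F_j$ arbitrarily small by stretching one mode and shrinking another.

General densities obey the Cramér–Rao bound $s_jF_j\ge1$. Theorem 4.1 replaces this hyperbola by the inscribed polygon with vertices $(1/(k\lambda),\,k\lambda)$. So a mode can saturate the Cramér–Rao bound only if its variance is the latent variance divided by an integer. All of these integers occur:

**Proposition 4.2.** *For $k\ge1$ and $n\ge k+1$, there are Hamiltonian flows with latent $\mathcal N(0,\lambda^{-1}I)$ for which $(s_1,F_1)$ is arbitrarily close to $(1/(k\lambda),\,k\lambda)$.*

The construction in Appendix B.3 combines $k$ modes into one that rotates $k$ times as fast, and swaps it with the first mode.

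### 4.2. Bias for Any Radial Latent

To fit the target (2), a model needs $F_j\approx\omega_j$. Its entropy must also match, which by (3) and Stam's inequality forces $F_j\gtrsim\bar\omega$. These demands conflict for the slow modes. Write $\log_+=\max(\log,0)$.

**Theorem 4.3.** *For every Gaussian target and every Hamiltonian flow with a radial latent,*

$$\mathcal F(p_\theta\|p)\ \ge\ \frac12\sum_{j=1}^n\log_+^2\frac{\bar\omega}{\omega_j}.$$

*Hence a Gaussian can be approximated in Fisher divergence if and only if all its frequencies are equal.*

The proof is in Appendix B.4. For Gaussian data padded with standard normal momenta, only isotropic data escapes the bias.

### 4.3. When Linear Flows Are Optimal

For the Gaussian latent, we can find the optimum. Let $\mathcal F^*(\lambda)$ be the infimum of $\mathcal F(p_\theta\|p)$ over all symplectic $f$, and $\mathcal F_{\rm lin}(\lambda)$ the infimum over affine symplectic $f$. We drop the argument when $\lambda$ is optimized too. With $\psi(u)=u+u^{-1}-2$, we will see that

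$$\mathcal F_{\rm lin}(\lambda)=2\sum_j\psi(\omega_j/\lambda),\qquad \mathcal F_{\rm lin}=4\Big(\sum_j\omega_j\sum_j\omega_j^{-1}\Big)^{1/2}-4n. \tag{5}$$

**Theorem 4.4.** *Let the target be Gaussian.*

1. *For fixed $\lambda$, we have $\mathcal F^*(\lambda)=\mathcal F_{\rm lin}(\lambda)$ if and only if $\omega_{\max}(\omega_{\max}-\omega_{\min})\le2\lambda^2$.*
2. *If $\kappa\le2$, then $\mathcal F^*=\mathcal F_{\rm lin}$. For every $\kappa>2$, some Gaussian with this ratio has $\mathcal F^*<\mathcal F_{\rm lin}$.*
3. *In all cases, $\mathcal F_{\rm lin}/(2\kappa)\le\mathcal F^*\le\mathcal F_{\rm lin}$.*

The proof is in Appendix B.5. For padded data, $\kappa\le2$ means that the data covariance has condition number at most four. In this range, no amount of depth or width improves on a linear map. For the running example,

$$\mathcal F^*=\big(3/\sqrt2-2\big)D\approx0.121\,D.$$

## 5. Bias of Well-Conditioned Flows in KL Divergence

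The KL divergence tolerates large score errors on small sets, so a lower bound has to depend on conditioning. We measure conditioning by the Lipschitz constant of the whole map $f$.

### 5.1. Comparing Dynamics

Call $p=e^{-U}$ *regular* if it has finite second moment and $U$ is $C^2$ with bounded Hessian. Its *dynamics* $\varphi^t$ solve $\dot x=J\nabla U(x)$ and preserve $p$. For padded data, these are the dynamics of Hamiltonian Monte Carlo. The dynamics of the Gaussian latent are the rotations $e^{\lambda tJ}$.

A Hamiltonian flow with zero loss conjugates one to the other. The following lemma makes this stable, uniformly in the dimension.

**Lemma 5.1.** *Let $p$ be regular, $T>0$ and $M=\sup_{|t|\le T}\operatorname{Lip}(\varphi^t)$. Let $p_\theta$ be an $L$-Lipschitz Hamiltonian flow with latent $\mathcal N(0,\lambda^{-1}I)$. Suppose that*

$$\mathbb E_p\big|f(\varphi^T(x))-e^{\lambda TJ}f(x)\big|^2\ge\delta D$$

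*for some $0<\delta\le\min(4T,16/\lambda)$. Then*

$$\mathrm{KL}(p\|p_\theta)\ge\frac{\delta^2D}{64\,T^2M^2L^4}.$$

The proof in Appendix C.1 uses the mismatch to build one more residual layer, which need not preserve volume. This layer lowers the loss by the stated amount, so the loss was at least that large.

### 5.2. A Bias Proportional to the Dimension

**Theorem 5.2.** *There are absolute constants $C,c>0$ such that for all $L\ge1$ and all $D$ divisible by four,*

$$\frac{D}{5100\,L^4}\ \le\ \inf\mathrm{KL}(p_D\|p_\theta)\ \le\ \frac{CD}{L^{c}} .$$

*The infimum is over all $L$-Lipschitz Hamiltonian flows with a Gaussian latent of any scale.*

The rearrangement bound for $p_D$ is zero. However, the dynamics of $p_D$ return to the identity at time $2\pi$, when the latent of matching entropy has made $\sqrt2$ turns. Appendices C.2 and C.3 prove the two bounds.

The same mechanism applies to products of any regular density whose dynamics lack the period of the latent:

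**Theorem 5.3.** *Let $p$ be regular with $\varphi^{2\pi N(p)}\ne\mathrm{id}$. There is $c_p>0$ such that for all $m\ge1$, every $L$-Lipschitz Hamiltonian flow with a Gaussian latent satisfies*

$$\mathrm{KL}(p^{\otimes m}\|p_\theta)\ge c_p\,m\,L^{-8}.$$

This includes every Gaussian with unequal frequencies, since its slowest mode makes less than one turn. The proof is also in Appendix C.2.

Finally, a learned radial latent leaves the leading term of Theorem 5.2 unchanged (Appendix C.4):

**Corollary 5.4.** *There is an absolute constant $C$ such that every $L$-Lipschitz Hamiltonian flow with a radial latent satisfies*

$$\mathrm{KL}(p_D\|p_\theta)\ge\frac{D}{5100\,L^4}-CL^2-\tfrac12\log D .$$

**Limitations:** Theorem 5.2 determines the dependence on $D$ and shows that the dependence on $L$ is polynomial. We do not determine the exponent. All bounds concern the joint distribution of positions and momenta, and the position marginal may be fitted better. The Fisher divergence is averaged under the model. We do not cover anisotropic latents, which make Gaussian targets trivial, or jointly learned momentum encoders.

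## 6. Conclusion

Our results separate three cases that the rearrangement bound treats alike. On the Gaussian target $p_D$:

1. *General volume-preserving flows* are exact with one linear layer.
2. *Unrestricted Hamiltonian flows* converge in KL divergence. Their Fisher divergence never falls below that of the best linear symplectic map.
3. *Well-conditioned Hamiltonian flows* also keep a KL divergence proportional to $D$.

A radial latent removes neither of these biases. Applications that need an accurate joint distribution should therefore include a layer that is not symplectic, or a latent that is not radial.

## A. Architectures

With smooth networks, the following maps and their compositions satisfy (1):

- **Exact Hamiltonian dynamics** $\dot x=J\nabla K_t(x)$, whenever solutions exist for all times. In complex notation, $\dot x_j=-2i\,\partial K_t/\partial\bar x_j$.
- **Kicks** $(q,v)\mapsto(q,v+\nabla V(q))$ and **drifts** $(q,v)\mapsto(q+\nabla V(v),v)$. These make up SympNets (Jin et al., 2020) and the leapfrog steps of Neural Hamiltonian Flows (Toth et al., 2020; Souveton et al., 2024), at any step size.

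## B. Proofs on Fisher Divergence

### B.1. Harmonics of the Generator

Expand each complex component of $g$ along the latent circles:

$$g_j(e^{i\alpha}z)=\sum_{k\in\mathbb Z}e^{ik\alpha}g_{jk}(z).$$

We call $g_{jk}$ the *harmonic* of order $k$. Let $\partial_\alpha$ be the derivative along these circles, and let $\langle\cdot\rangle_r$ be the average over the sphere $|z|=r$. Different harmonics are orthogonal on each sphere.

**Lemma B.1.** *Let $\rho(z)=e^{-\ell(|z|)}$. For every $j$ and $r=|z|>0$,*

$$\sum_kk\,\langle|g_{jk}|^2\rangle_r=\frac{2r^2}{D}, \tag{6}$$

$$-(\nabla_{x_j}\log p_\theta)(g(z))=\frac{\ell'(r)}{r}\sum_kk\,g_{jk}(z). \tag{7}$$

*Proof.* Write $g_j=Q+iP$. Since $g$ is symplectic, $\operatorname{div}(Q\,J\nabla P)=\nabla Q\cdot J\nabla P=1$. Also $z\cdot J\nabla P=\partial_\alpha P$. The divergence theorem on the ball of radius $r$ therefore gives $\langle Q\,\partial_\alpha P\rangle_r=r^2/D$.

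Since $\langle\partial_\alpha(QP)\rangle_r=0$, we get

$$\langle\operatorname{Im}(\bar g_j\,\partial_\alpha g_j)\rangle_r=\langle Q\,\partial_\alpha P-P\,\partial_\alpha Q\rangle_r=2r^2/D.$$

Parseval's identity turns this into (6).

For (7), let $E=-\log p_\theta$. Differentiating $E(g(z))=\ell(|z|)$ gives $g'^T\nabla E=(\ell'/r)z$. Multiply by $g'J$ and use $g'Jg'^T=J$:

$$J\nabla E=(\ell'/r)\,g'Jz=-(\ell'/r)\,\partial_\alpha g .$$

As $J=-i$, this says $\nabla E=(\ell'/r)(-i\partial_\alpha)g$. ∎

### B.2. Proof of Theorem 4.1

Every integer satisfies $k^2\ge k$. With $r=|z|$ and $z\sim\rho$, Lemma B.1 gives

$$2F_j=\mathbb E\Big[\frac{\ell'(r)^2}{r^2}\sum_kk^2\langle|g_{jk}|^2\rangle_r\Big]\ \ge\ \frac2D\,\mathbb E\,\ell'(r)^2 .$$

This is (3).

For integers $l$ and $k$, we have $(l-k)(l-k-1)\ge0$, that is, $l^2+k(k+1)\ge(2k+1)l$. Multiply by $\langle|g_{jl}|^2\rangle_r$, sum over $l$, and average over $r$. For the Gaussian latent, $\ell'(r)/r=\lambda$ and $\mathbb Er^2=D/\lambda$. Hence

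$$2F_j/\lambda^2+2k(k+1)s_j\ge2(2k+1)/\lambda,$$

which is (4). ∎

### B.3. Proof of Proposition 4.2

For $k=1$, take the identity. For $k\ge2$, let the indices $l,m$ range over $\{2,\dots,k+1\}$, and leave any further modes unchanged.

Let $O_l\subset\mathbb C^k$ be the set where $|z_l|<|z_m|$ for all $m\ne l$. On $O_l$, define

$$w=z_l\prod_{m\ne l}\frac{z_m}{|z_m|},\qquad y_m=\sqrt{|z_m|^2-|z_l|^2}\;\frac{z_m}{|z_m|}\quad(m\ne l).$$

This is a diffeomorphism onto $\mathbb C\times(\mathbb C\setminus\{0\})^{k-1}$. Where $z_l\neq0$,

$$|w|^2\,d\arg w+\sum_{m\ne l}|y_m|^2\,d\arg y_m=\sum_m|z_m|^2\,d\arg z_m .$$

Taking exterior derivatives shows that the map is symplectic there, and by continuity on all of $O_l$.

Choose a smooth $\chi:[0,\infty)\to[0,1]$ that vanishes near $0$ and equals $1$ on $[\eta,\infty)$. Set

$$\beta=\frac\pi2\prod_{m\ne l}\chi(|y_m|),\qquad K=\beta\operatorname{Im}(\bar z_1w).$$

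Both vanish near the set where the smallest $|z_m|$ is attained twice. So they extend by zero to smooth functions on $\mathbb C^n$.

The dynamics of $K$ preserve each $|y_m|$ and satisfy $\dot z_1=-\beta w$ and $\dot w=\beta z_1$. They exist for all times, and their time-one map $g$ has

$$g_1=z_1\cos\beta-w\sin\beta .$$

The function $\beta$ is constant on latent circles, so the two terms are harmonics of orders $1$ and $k$. As $\eta\to0$, we have $\beta\to\pi/2$ almost everywhere. Finally, $|w|^2$ is the minimum of $k$ independent exponential variables of mean $2/\lambda$, so $\mathbb E|w|^2=2/(k\lambda)$. Dominated convergence and (7) give $s_1\to1/(k\lambda)$ and $F_1\to k\lambda$. ∎

### B.4. Proof of Theorem 4.3

We use two published inequalities:

- The Gaussian logarithmic Sobolev inequality $\mathrm{KL}(p_\theta\|p)\le\frac12\mathcal F(p_\theta\|p)$ (Gross, 1975).
- Stam's inequality $N(\rho)\,\mathbb E_\rho|\nabla\log\rho|^2\ge D$, for densities of finite entropy (Stam, 1959; Carlen, 1991).

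Assume the form (2) and $\mathcal F<\infty$. By the first inequality, $p_\theta$ has finite KL divergence to a Gaussian. Its second moments and its entropy are therefore finite, and then so is each $F_j$.

Integration by parts gives $\mathbb E_{p_\theta}[x_j\cdot\nabla_{x_j}\log p_\theta]=-2$. Hence $s_jF_j\ge1$ by Cauchy–Schwarz, and

$$\frac{\mathcal F}2=\sum_j\Big(\frac{F_j}{\omega_j}+\omega_js_j-2\Big). \tag{8}$$

Each summand is at least $\psi(F_j/\omega_j)$ and at least $\psi(\omega_js_j)$. Also $\psi(u)\ge\log^2u$.

Let $N=N(p_\theta)=N(\rho)$. By (3) and Stam's inequality, $F_j\ge1/N$. Since Gaussians maximize entropy for given second moments, $\prod_js_j\ge N^n$. These two facts give, respectively,

$$\frac{\mathcal F}2\ge\sum_j\log_+^2\frac1{N\omega_j},\qquad \frac{\mathcal F}2\ge\sum_j\log^2(\omega_js_j)\ge n\log_+^2(N\bar\omega).$$

Now sum the inequality

$$\log_+^2\frac{\bar\omega}{\omega_j}\le2\log_+^2\frac1{N\omega_j}+2\log_+^2(N\bar\omega)$$

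over $j$. The right side sums to at most $2\mathcal F$, which proves the bound.

The bound is positive unless all frequencies are equal. In that case (2) is itself a Gaussian latent. ∎

### B.5. Proof of Theorem 4.4

Assume the form (2) and $\mathcal F<\infty$. Put

$$u_j=\omega_j/\lambda,\qquad u_0=\min_ju_j,\qquad a_{jk}=\tfrac\lambda2\,\mathbb E_\rho|g_{jk}|^2 .$$

By Lemma B.1, $\sum_kka_{jk}=1$, $\sum_ka_{jk}=\lambda s_j$ and $\sum_kk^2a_{jk}=F_j/\lambda$. All three sums converge absolutely, since $s_j$ and $F_j$ are finite. So (8) becomes

$$\frac{\mathcal F}2=\sum_{j,k}\Big(\frac{k^2}{u_j}+u_j\Big)a_{jk}-2n=\sum_j\psi(u_j)+\sum_{j,k}(k-1)\Big(\frac k{u_j}-u_j\Big)a_{jk}. \tag{9}$$

**Affine maps.** These have only harmonics of orders $-1$, $0$ and $1$. The last sum in (9) is then nonnegative, and it vanishes for the identity. This proves the first formula in (5). Minimizing it gives $\lambda^2=\sum_j\omega_j/\sum_j\omega_j^{-1}$ and the second formula.

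**A lower bound for all maps.** The variables $g(z)$ and $z$ have the same entropy, so $\mathbb E|g(z)|^2\ge\mathbb E|z|^2$. This means $\sum_{j,k}a_{jk}\ge n$. The first form of (9) then gives

$$\frac{\mathcal F}2\ge\sum_{j,k}\Big(\frac{k^2}{u_j}+u_j-u_0\Big)a_{jk}+n(u_0-2).$$

Let $\mu_j=\min_{k\ge1}\big(k/u_j+(u_j-u_0)/k\big)>0$. The coefficient of $a_{jk}$ is at least $k\mu_j$. For $k\ge1$ this holds by definition, and for $k\le0$ because the coefficient is nonnegative. Using $\sum_kka_{jk}=1$, we obtain

$$\frac{\mathcal F}2\ge\sum_j\min_{k\ge1}b_j(k),\qquad b_j(k)=\psi\Big(\frac{u_j}k\Big)+u_0\Big(1-\frac1k\Big). \tag{10}$$

**Part 1, sufficiency.** We have $b_j(1)=\psi(u_j)$ and

$$b_j(k)-b_j(1)=(k-1)\Big(\frac1{u_j}-\frac{u_j-u_0}k\Big).$$

The hypothesis gives $u_j(u_j-u_0)\le2$ for all $j$. So $k=1$ attains every minimum in (10).

**Part 1, necessity.** Order the modes so that $u_1$ is largest and $u_2$ is smallest, and suppose $u_1(u_1-u_2)>2$. For an integer $m\ge1$, let $K=\operatorname{Re}(\bar z_1^{\,m}z_2^{m+1})$. The nonzero components of $X=J\nabla K$ are

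$$X_1=-im\,\bar z_1^{\,m-1}z_2^{m+1},\qquad X_2=-i(m+1)\,z_1^m\bar z_2^{\,m}.$$

They are harmonics of orders $2$ and $0$. From $\mathbb E|z_j|^{2l}=l!\,(2/\lambda)^l$, we find $\mathbb E|X_1|^2/\mathbb E|X_2|^2=m/(m+1)$.

Let $\mathcal Q(g)$ be the last sum in (9), viewed as a quadratic form in $g$. Then $\mathcal Q(X)$ is a positive multiple of

$$m\,(2/u_1-u_1)+(m+1)\,u_2,$$

which is negative for large $m$. Fix such an $m$.

The form $\mathcal Q$ is continuous in the norm $(\mathbb E|g|^2+\mathbb E|\partial_\alpha g|^2)^{1/2}$. So $\mathcal Q(X)$ stays negative if we multiply $K$ by a smooth cutoff of sufficiently large radius. Let $g^t$ be the dynamics of this compactly supported Hamiltonian. Then $g^t-\mathrm{id}=tX+O(t^2)$ in $C^1$, with fixed compact support. Since $\mathcal Q$ ignores harmonics of order one,

$$\mathcal Q(g^t)=\mathcal Q(g^t-\mathrm{id})=t^2\mathcal Q(X)+O(t^3)<0$$

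for small $t\neq0$. By (9), the generator $g^t$ beats every affine map.

**Part 2.** Let $\kappa\le2$. If $u_0\le1$, then $u_j\le2$ and $u_j-u_0\le1$, so Part 1 applies.

If $u_0>1$, then $b_j(1)\ge\psi(u_j/u_0)$. For $k\ge2$, we have $b_j(k)\ge\frac12=\psi(2)\ge\psi(u_j/u_0)$. So (10) gives $\mathcal F\ge\mathcal F_{\rm lin}(\omega_{\min})$. In both cases, $\mathcal F\ge\mathcal F_{\rm lin}$.

For $\kappa>2$, take the frequencies $(\kappa,1,\dots,1)$. The $\lambda$ that is optimal for affine maps tends to $1$ as $n\to\infty$. Thus $\kappa(\kappa-1)>2\lambda^2$ for large $n$, and Part 1 gives a strict improvement.

**Part 3.** If $u_j\le1$ or $k=1$, then $b_j(k)\ge\psi(u_j)$. Otherwise,

$$b_j(k)\ge\frac{u_0}2\ge\frac{u_j}{2\kappa}\ge\frac{\psi(u_j)}{2\kappa}.$$

By (10), $\mathcal F\ge\mathcal F_{\rm lin}(\lambda)/(2\kappa)$ for every $\lambda$. ∎

## C. Proofs on KL Divergence

Throughout, $x\sim p$, and $y=f(x)$ has density $\nu=e^{-U\circ g}$. Write $N=N(p)$. For the Gaussian latent, the loss is

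$$\varepsilon=\mathrm{KL}(\nu\|\rho)=\frac\lambda2\,\mathbb E|y|^2-\frac D2\big(1+\log(\lambda N)\big). \tag{11}$$

Since $y$ and $x$ have the same entropy,

$$\mathbb E|y|^2\ge DN,\qquad\text{and hence}\qquad\varepsilon\ge\frac D2\big(\lambda N-1-\log(\lambda N)\big). \tag{12}$$

### C.1. Proof of Lemma 5.1

**Step 1: one more layer.** Let $A$ be a $K$-Lipschitz $C^1$ vector field, and let $0<t\le1/(2K)$. Then $\mathrm{id}+tA$ is a diffeomorphism. Appending it to $f$ gives the loss

$$\varepsilon+\mathbb E\Big[\lambda t\,y\cdot A+\tfrac12\lambda t^2|A|^2-\log\det(I+tA')\Big]\ \ge\ 0,$$

where $A$ and $A'$ are evaluated at $y$. For a matrix with $\|B\|\le\frac12$, the power series gives $\log\det(I+B)\ge\operatorname{tr}B-D\|B\|^2$. Therefore

$$\mathbb E[\operatorname{div}A-\lambda y\cdot A]\le\frac\varepsilon t+t\Big(\frac\lambda2\mathbb E|A|^2+DK^2\Big). \tag{13}$$

**Step 2: using symplecticity.** Define the residual $R=f'J\nabla U-\lambda Jf$. Given a Lipschitz $C^1$ field $a$ on data space, set $A=J^T(a\circ g)$.

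Both $A$ and $\nabla(U\circ g)$ grow at most linearly, so we can integrate by parts under $\nu$. With $J(f')^{-T}=f'J$ from (1), this yields

$$\mathbb E\operatorname{div}A(y)=\mathbb E\big[a\cdot J(f')^{-T}\nabla U\big]=\mathbb E\big[a\cdot f'J\nabla U\big].$$

Also $y\cdot A(y)=a\cdot Jf$. So the left side of (13) equals $\mathbb E[a(x)\cdot R(x)]$.

**Step 3: choosing the field.** By the chain rule,

$$w:=e^{-\lambda TJ}f\circ\varphi^T-f=\int_0^Te^{-\lambda\tau J}R\circ\varphi^\tau\,d\tau .$$

By assumption, $W=\mathbb E|w|^2\ge\delta D$. For $0\le\tau\le T$, set

$$a_\tau=e^{\lambda\tau J}w\circ\varphi^{-\tau}=e^{-\lambda(T-\tau)J}f\circ\varphi^{T-\tau}-e^{\lambda\tau J}f\circ\varphi^{-\tau}.$$

Since $\varphi^\tau$ preserves $p$, we have $\mathbb E|a_\tau|^2=W$ and $\int_0^T\mathbb E[a_\tau\cdot R]\,d\tau=W$.

Each $a_\tau$ is $2ML$-Lipschitz, so Steps 1 and 2 apply with $K=2ML^2$. Integrating (13) over $\tau$ and rearranging gives

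$$\varepsilon\ge\frac{tW}T-\frac{t^2\lambda W}2-t^2DK^2 .$$

Choose $t=\delta/(4TK^2)$. Since $K\ge2$, the restrictions on $\delta$ ensure $t\le1/(2K)$ and $t\le1/(\lambda T)$. Hence

$$\varepsilon\ge\frac{t\,\delta D}{2T}-t^2DK^2=\frac{\delta^2D}{16\,T^2K^2}=\frac{\delta^2D}{64\,T^2M^2L^4}.\qquad∎$$

### C.2. Lower Bounds in Theorems 5.2 and 5.3

**Theorem 5.2.** Here $N=1/\sqrt2$. If $\lambda\notin[5/4,7/4]$, then (12) gives $\varepsilon\ge0.003D$, which suffices.

Otherwise, take $T=2\pi$, so that $\varphi^T=\mathrm{id}$. The dynamics are linear and preserve $\sum_j(\omega_j^2q_j^2+v_j^2)$, which lies between $|x|^2$ and $4|x|^2$. Thus $M\le2$. By (12),

$$\mathbb E\big|y-e^{2\pi\lambda J}y\big|^2=4\sin^2(\pi\lambda)\,\mathbb E|y|^2\ge\sqrt2\,D .$$

Lemma 5.1 with $\delta=\sqrt2$ gives $\varepsilon\ge D/(512\pi^2L^4)\ge D/(5100L^4)$. ∎

**Theorem 5.3.** Let $D$ be the dimension of the product. Its entropy power $N$ and its Hessian bound $\beta$ do not depend on $m$, and its dynamics act on each factor separately.

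By continuity, there are a compact interval $\Lambda\subset(0,\infty)$ containing $1/N$ in its interior and a constant $c_0>0$, both independent of $m$, such that

$$\mathbb E\big|\varphi^{2\pi/\lambda}(x)-x\big|^2\ge c_0D\qquad\text{for all }\lambda\in\Lambda.$$

Shrink $c_0$ so that $c_0\le16/\lambda$ on $\Lambda$.

For $\lambda\notin\Lambda$, (12) bounds $\varepsilon$ below by a fixed multiple of $D$. For $\lambda\in\Lambda$, take $T=2\pi/\lambda$, so that $e^{\lambda TJ}=I$ and $M\le e^{\beta T}$. Since $g$ is $L$-Lipschitz, Lemma 5.1 applies with $\delta=c_0/L^2$. It bounds $\varepsilon$ below by a fixed multiple of $D/L^8$. ∎

### C.3. Upper Bound in Theorem 5.2

It suffices to treat $D=4$ and apply the same map to each of the $D/4$ blocks. Below, $C$ denotes absolute constants.

Take $\lambda=1/N$ and $B=(\Sigma/N)^{-1/2}$. Then $\det B=1$, and (11) reads

$$\varepsilon=\tfrac\lambda2\big(\mathbb E|f(x)|^2-\mathbb E|Bx|^2\big).$$

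**A lattice permutation.** Let $m\ge2$ be an integer and $h=1/m$. The matrix $B$ is a product of elementary maps that add a multiple of one real coordinate to another. Rounding each added amount to $h\mathbb Z$ gives a bijection $\Pi$ of $h\mathbb Z^4$ with $|\Pi(\xi)-B\xi|\le Ch$.

Let $G=h\mathbb Z^4\cap[-m,m]^4$. Choose $\Gamma=h\mathbb Z^2\cap[-Cm,Cm]^2$ such that $G\cup\Pi(G)\subset\Gamma\times\Gamma$. For $0<\eta<\frac12$, the *core* of a lattice point is the cube of side $(1-\eta)h$ centered at it.

**Separating the cores.** Consider planar shears $(q,v)\mapsto(q,v+u(q))$, where $u$ takes prescribed values in $h\mathbb Z$ on the core intervals and interpolates smoothly and monotonically between them. They translate cores onto cores.

One such shear gives the points of $\Gamma$ distinct momenta. A second one, with $q$ and $v$ exchanged, then moves them to distinct positions in $2h\mathbb Z$. Apply both in each of the two modes, and call the result $S$. The points $S\xi$ for $\xi\in G$ have distinct positions $q_\xi\in2h\mathbb Z^2$.

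Exchanging $q$ and $v$ throughout gives a map $\tilde S$ for which the points $\tilde S\Pi(\xi)$ have distinct momenta in $2h\mathbb Z^2$. All shifts can be chosen polynomially bounded in $m$.

**Permuting the cores.** Fix a smooth $\chi$ that equals $1$ on $[-\frac12,\frac12]^2$ and is supported in $(-1,1)^2$. The kick with potential

$$V(q)=\sum_{\xi\in G}\chi\Big(\frac{q-q_\xi}h\Big)\,d_\xi\cdot(q-q_\xi)$$

adds $d_\xi$ to the momentum on the core of $S\xi$. Choose $d_\xi$ so that the center gets the momentum of $\tilde S\Pi(\xi)$. These momenta are distinct points of $2h\mathbb Z^2$, so a drift of the same form then corrects the positions. Hence

$$f=\tilde S^{-1}\circ\text{drift}\circ\text{kick}\circ S$$

translates the core of each $\xi\in G$ onto the core of $\Pi(\xi)$.

**Estimates.** The map $f$ consists of six kicks and drifts. There is an absolute $b$ such that each of them moves points by at most $m^b$, independently of $\eta$, and is $(m^b/\eta)$-Lipschitz.

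On the cores of $G$, we have $|f(x)-Bx|\le Ch$. Their complement has probability at most $C(\eta+e^{-m^2/2})$, and there $|f(x)|\le|x|+6m^b$. By Cauchy–Schwarz,

$$\varepsilon\le Ch+Cm^{2b}\big(\eta+e^{-m^2/2}\big)^{1/2}.$$

Taking $\eta=m^{-4b-2}$ gives $\varepsilon\le C/m$ and $\operatorname{Lip}(f)\le m^{30b+12}$. Choose the largest $m\ge2$ for which the latter is at most $L$, and use the identity if there is none. This proves the bound with $c=1/(30b+12)$. ∎

### C.4. Proof of Corollary 5.4

The claim is trivial for $D=4$, so let $D\ge8$. Put $r=|y|$, and let $A_D$ be the area of the unit sphere in $\mathbb R^D$.

**The best radial latent.** By Gibbs' inequality, no radial latent has smaller loss than the spherical average $\bar\nu$ of $\nu$. For $s>0$,

$$A_Ds^{D-1}\bar\nu(s)\le A_D\int_s^\infty t^{D-1}|\bar\nu'(t)|\,dt\le\int|\nabla\nu|\le L\,\mathbb E|\nabla U|\le2L\sqrt D .$$

Consequently,

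$$\mathrm{KL}(p_D\|p_\theta)\ge-H[p_D]+\log A_D+(D-1)\,\mathbb E\log r-\log(2L\sqrt D). \tag{14}$$

**Concentration of the radius.** We have $\nu\le(2\pi N)^{-D/2}$, and a ball of radius $s$ has volume at most $(2\pi es^2/D)^{D/2}$. So $\Pr(r\le s)\le(4s^2/D)^{D/2}$, which implies $\mathbb Er^{-4}\le32/D^2$.

Since $\Sigma\preceq I$, the Gaussian Poincaré inequality $\operatorname{Var}u\le\mathbb E|\nabla u|^2$ holds under $p_D$. It gives $\operatorname{Var}(r)\le L^2$ and $\operatorname{Var}(1/r)\le32L^2/D^2$. Also $(\mathbb Er)^{-2}\le\sqrt{32}/D$ by Jensen's inequality. Applying $\log u\ge1-1/u$ to $u=r/\mathbb Er$,

$$\mathbb E\log r\ge\log\mathbb Er+\operatorname{Cov}(r,1/r)\ge\tfrac12\log\mathbb Er^2-\frac{L^2}{2(\mathbb Er)^2}-\frac{\sqrt{32}\,L^2}D\ge\tfrac12\log\mathbb Er^2-\frac{9L^2}D .$$

**Combining the bounds.** Theorem 5.2 and (11), with $\lambda=D/\mathbb Er^2$, show that

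$$\tfrac12\log\mathbb Er^2\ge\tfrac12\log(DN)+\frac1{5100L^4}.$$

Stirling's formula gives $\log A_D\ge\frac D2\log(2\pi e)-\frac{D-1}2\log D-C$. Insert these three estimates and $H[p_D]=\frac D2\log(2\pi eN)$ into (14). The result is

$$\mathrm{KL}(p_D\|p_\theta)\ge\frac{D-1}{5100L^4}-9L^2-\log(2L\sqrt D)-C,$$

which proves the claim after enlarging $C$. ∎
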